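\documentclass[pre,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Synchrony of impulse-driven limit-cycle oscillators beyond phase reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uncoupled oscillators driven by common random impulses are studied in the full state space, without phase reduction. The limit cycle is hyperbolic, and the impulses are bounded and separated by independent, identically distributed intervals. When the phase maps are increasing diffeomorphisms, not all rotations, it is proved that there is a finite dead time beyond which every interval density, however narrow, gives a negative largest Lyapunov exponent near the cycle. For sufficiently weak impulses with a non-constant phase response, any positive dead time is enough. The exponent is at most $-c\epsilon^2v$, where $\epsilon$ is the impulse intensity and $v$ is a truncated variance of the intervals, and both powers are optimal. When all long intervals can occur, the maximal number of clusters is determined exactly. For Poissonian impulses of sufficiently low rate, almost sure synchronization from arbitrary initial states is proved even for non-monotonic phase maps, assuming a negative exponent in the uniform-phase approximation and global conditions on the flow.
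\end{abstract}

\maketitle

\section{Introduction}

Identical oscillators that do not interact can still fall into step if they share a fluctuating input. The reproducible firing of a neuron under a repeated noisy stimulus is a familiar instance~\cite{Mainen}. For weak Gaussian forcing, Teramae and Tanaka~\cite{Teramae} traced the effect to a negative Lyapunov exponent of the phase equation (see also Goldobin and Pikovsky~\cite{Goldobin}).

Nakao, Arai, Nagai, Tsubo, and Kuramoto~\cite{Nakao} treated impulsive forcing. They replaced the oscillator by a random phase map and showed that a nontrivial monotonic map has a negative exponent when the phase is uniformly distributed, as it is in the limit of long intervals. They examined finite intervals perturbatively. Later studies of the phase model described clustering~\cite{Arai} and the crossover from Poissonian to nearly periodic impulses~\cite{Hata}.

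The sign of the exponent in the monotonic phase model is now understood for general intervals. Random circle homeomorphisms without a common invariant measure contract locally at an exponential rate~\cite{Malicet}, and under minimality assumptions they synchronize up to a finite symmetry~\cite{Antonov}. Malicet~\cite{Malicet2} estimated the exponent for maps near rotations under an arithmetic condition. These theorems are one-dimensional. An actual oscillator also has amplitude variables, which never relax completely and which can produce chaos~\cite{Lin}. Barrientos and Malicet~\cite{Barrientos} proved that negativity of the exponents survives small perturbations in any dimension, but the allowed perturbation depends on the interval distribution. For nearly periodic impulses, the exponent of the phase model can be much smaller than the error of the reduction, and such an argument does not decide its sign.

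In this paper, we prove the theorem of Ref.~\cite{Nakao} for the unreduced oscillator, in any dimension and without a uniform phase distribution. We assume that the phase maps are increasing diffeomorphisms, not all rotations, and that the intervals exceed a dead time. One dead time serves all interval densities, and we bound the exponent with the optimal order in the timing jitter. The impulses need not be weak. We then determine the clusters when all long intervals can occur. Finally, under global conditions on the flow, we treat Poissonian impulses of low rate, with no dead time and no monotonicity, whenever the uniform-phase exponent is negative.

Bounding an exponent by an entropy is an idea of Furstenberg, developed by Ledrappier, Baxendale, and Crauel~\cite{Entropy}. Its use after factoring out strongly contracted directions comes from the invariance principle~\cite{Avila}, and the splitting of the entropy into one-step terms appears in Ref.~\cite{Gorodetski}. Our passage from local stability to synchrony follows Refs.~\cite{Malicet,Barrientos,Newman}. The main new step is a lower bound on the one-step terms in which the amplitude error is itself proportional to the jitter.

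Section II gives the model and the results. Section III constructs an exact phase map for a train of impulses, and Sec.~IV bounds the Lyapunov exponent. Clustering is analyzed in Sec.~V and Poissonian impulses in Sec.~VI. Section VII contains examples, and Sec.~VIII is a summary.

\section{Synchronization induced by common impulses}

\subsection{General model}

Each oscillator obeys
\begin{equation}
\dot X=F(X)+\epsilon\sum_{n\ge1}e_n\,\delta(t-t_n),\qquad X\in\R^d,
\end{equation}
where $0<\epsilon\le1$ and $F$ is a $C^\infty$ vector field with flow $\phi_t$. There is a limit cycle $\Gamma=\{p(\theta):\theta\in\T=\R/\mathbb Z\}$ of period $1$, whose nontrivial Floquet multipliers lie inside the unit circle. On its basin $B$ the asymptotic phase $\Theta:B\to\T$ is smooth, with $\Theta(p(\theta))=\theta$ and $\Theta(\phi_tx)=\Theta(x)+t$~\cite{Isochron}. The phase response function is $Z(\theta)=\nabla\Theta(p(\theta))$.

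The directions $e_n$ have a law $Q$ with compact support $E$, and the intervals $T_n=t_{n+1}-t_n$ have a law $P$. All these variables are independent. The state just before an impulse evolves by
\begin{equation}
X_n=g_n(X_{n-1}),\qquad g_n(x)=\phi_{T_n}(x+\epsilon e_n),\qquad \Phi_n=g_n\circ\cdots\circ g_1 .
\end{equation}
A {\it train} is a finite composition of such maps, with directions in $E$ and intervals in the support of $P$. The phase maps of an impulse and of a train $g$ are
\[
f_e(\theta)=\Theta(p(\theta)+\epsilon e),\qquad f_g(\theta)=\Theta(g(p(\theta))).
\]

Two orbits {\it synchronize} if their distance tends to zero exponentially in $n$. A point is {\it stable at rate} $a>0$ if, almost surely, it has a neighborhood $U$ in the state space with $\limsup n^{-1}\log{\rm diam}\,\Phi_n(U)\le-a$.

Given an integer $M$, put $\beta=1/(100M^2)$. Call a time difference $s$ {\it resonant} if $|s-j/m|<\beta$ for some integers $j\ne0$ and $1\le m\le M$. Such differences fill at most two percent of any period. With $T,T'$ independent of law $P$, we define the {\it jitter}
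\begin{equation}
v=\tfrac12\,\E\left[\min\{1,(T-T')^2\};\ T-T'\text{ is not resonant}\right].
\end{equation}
It is positive for every $P$ with a density, and also for many discrete laws. If $P$ is carried by an interval of length at most $1/(2M)$, then $v$ is the variance of $T$.

\subsection{Main results}

We first consider two cases.
\begin{itemize}
\item[(I)] {\it Finite impulses.} Here $\epsilon=1$ and $\Gamma+E\subset B$. Every $f_e$, $e\in E$, has degree one and a strictly positive derivative, and at least one is not a rotation.
\item[(II)] {\it Weak impulses.} The function $Z(\theta)\cdot e$ is non-constant for some $e\in E$.
\end{itemize}

\begin{theorem}\label{T1}
In either case there are an integer $M$ and a constant $c>0$, depending only on $F$ and $Q$, with the following property. In case (I), let $T_0$ be sufficiently large. In case (II), let $T_0>0$ be arbitrary and $\epsilon$ sufficiently small. These thresholds do not depend on $P$. Then $\Gamma$ has a compact neighborhood $V$ such that, for every law $P$ on $[T_0,\infty)$ with $v>0$, the maps $g_n$ send $V$ into itself and
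\begin{equation}
\lambda:=\lim_{n\to\infty}\frac1n\max_{x\in V}\E\log\|D\Phi_n(x)\|\le-c\,\epsilon^2v .
\label{main}
\end{equation}
With $V$ as state space, every point is stable at every rate $a<c\epsilon^2v$.
\end{theorem}

The global behavior depends on the symmetries of the responses to whole trains,
\[
H=\{\delta\in\T:\ f_g(\theta+\delta)=f_g(\theta)+\delta\text{ for all $\theta$ and all trains }g\}.
\]

\begin{theorem}\label{T2}
Assume the setting of Theorem~\ref{T1}.

(i) There is a finite $k_0$, which may depend on $P$, such that any countable ensemble in $V$ almost surely splits into at most $k_0$ synchronized groups.

(ii) Suppose that the support of $P$ contains a half-line. Then $H$ is a finite cyclic group. The phase difference of any two orbits in $V$ converges almost surely to an element of $H$, and they synchronize exactly when this limit is zero. The maximal number of clusters is therefore $|H|$. It equals one if the functions $f_e(\theta)-\theta$ have no common period in $(0,1)$.
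\end{theorem}

Poissonian impulses have no dead time, and bursts carry the state far from the cycle. For them we set $\epsilon=1$, drop (I) and (II), and assume the following.
\begin{itemize}
\item[(P1)] There are $L,\kappa_0,\ell_0>0$ such that $u\cdot DF(x)u\le L|u|^2$ for all $x,u$, and $x\cdot F(x)\le-\kappa_0|x|^2$ for $|x|\ge\ell_0$.
\item[(P2)] $\Gamma+E\subset B$, and for every $y\in\R^d$ we have $\phi_t(y)+e\in B$ for $dt\otimes Q$-almost every $(t,e)$ with $t\ge0$.
\end{itemize}
The second part of (P2) holds if $\R^d\setminus B$ is a single fixed point and $Q(\{0\})=0$. It also holds if $\R^d\setminus B$ has zero volume and $Q$ has a density.

\begin{theorem}\label{T3}
Assume (P1) and (P2), let $P$ be exponential with mean $\tau$, and suppose that
\[
\Lambda:=\int Q(de)\int_0^1d\theta\,\log|f_e'(\theta)|<0 .
\]
Let $0<a<-\Lambda$. For all sufficiently large $\tau$, every point of $\R^d$ is stable at rate $a$. Moreover, any two orbits then synchronize almost surely, provided either that $\R^d\setminus B$ is bounded, or that all $f_e$ have degree one and the functions $f_e(\theta)-\theta$ have no common period in $(0,1)$.
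\end{theorem}

\subsection{Comments on the mechanism}

A phase map that is not a rotation deforms the uniform distribution, so the phase cannot be nearly uniform at two successive steps. A non-uniform distribution is visibly shifted by a change of the interval. Hence the phase carries information about the preceding interval. Monotonicity lets us recover this information at any later time, once the intervening impulses are known. The information held by the final phase thus grows linearly in $n$, which forces its distribution, given the input, to concentrate exponentially.

\section{Reduction to an exact phase map}

Sections III--V concern cases (I) and (II). In Secs.~III and IV, $C$ denotes constants independent of $P$, $n$, $\epsilon$, and the tube radius $\eta$ introduced below. In case (II) they may depend on $T_0$.

\subsection{Phase and amplitude}

The bundle $\ker d\Theta$ over $\Gamma$ is orientable, hence trivial. Give it the inner product $\int_0^\infty D\phi_tu\cdot D\phi_tu'\,dt$ and a smooth orthonormal frame. Let $r(x)\in\R^{d-1}$ be the components of the projection of $x-p(\Theta(x))$ onto this bundle along $F$. Then $\theta=\Theta(x)$ and $r$ are coordinates in a tube around $\Gamma$, where
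\[
\dot\theta=1,\qquad\dot r=h(\theta,r),\qquad h(\theta,0)=0,\qquad u\cdot h_ru\le-\kappa|u|^2
\]
for some $\kappa>0$. The solution $r_t(\theta,r)$ satisfies
\begin{equation}
|r_t|\le e^{-\kappa t}|r|,\quad\|\partial_rr_t\|\le e^{-\kappa t},\quad\|r_t\|_{C^2}\le Ce^{-\kappa t/2},\quad|\partial_\theta r_t|\le C|r| .
\label{flow}
\end{equation}
The third bound follows from the variational equations, whose forcing terms each contain a factor of order $|r_t|$ or $\|Dr_t\|$. The fourth follows from the third, since $r_t(\theta,0)=0$.

One step of the dynamics takes the form
\begin{equation}
\theta^+=\theta+T+G(\theta,r),\qquad r^+=R(\theta,r),
\end{equation}
where $G$ depends on $e$, $R$ depends on $e$ and $T$, and $f_e(\theta)=\theta+G(\theta,0)$. We claim that on $V=\{|r|\le\eta\}$, for all $e\in E$ and $T\ge T_0$,
\begin{equation}
\begin{gathered}
\|G\|_{C^2}\le C_0\epsilon,\qquad1+G_\theta\ge\alpha,\\
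|R|\le\eta,\qquad|R_\theta|\le C_0\eta,\qquad\|R_r\|\le q,\qquad\|R\|_{C^2}\le C_0 .
\end{gathered}
\label{normal}
\end{equation}
Here $C_0\ge1$ and $0<q<\alpha\le1$ are fixed, while $\eta$ can be made as small as we wish.

In case (I), take $\alpha=\frac12\min_{e,\theta}f_e'(\theta)$ and $q=\alpha/2$. For small $\eta$, the set $V+E$ lies in a fixed compact subset of $B$, which enters the tube in a bounded time. By Eq.~(\ref{flow}), $\|R\|_{C^2}\le Ce^{-\kappa T/2}\le\eta$ once $T_0$ is large.

In case (II), the impulse is $C\epsilon$-close to the identity in $C^2$. Thus $|R|\le e^{-\kappa T_0}(\eta+C\epsilon)\le\eta$ for $\eta=C\epsilon/(1-e^{-\kappa T_0})$. Fix $e^{-\kappa T_0}<q<\alpha<1$. The other bounds follow from Eq.~(\ref{flow}) and the chain rule when $\epsilon$ is small.

We will impose finitely many smallness conditions on $\eta$, none involving $P$. They determine the thresholds in Theorem~\ref{T1}.

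\subsection{Small deviations}

A tangent vector $(1,w)$ is mapped to $J\,(1,w^+)$, where
\[
J=1+G_\theta+G_rw,\qquad w^+=(R_\theta+R_rw)/J .
\]
Put $\alpha'=(\alpha+q)/2$ and $q_1=(\alpha'+q)/(2\alpha')<1$. Fix $K\ge C_0/(\alpha'-q)$ with $K\ge\sup\|h_r\|$. Take $\eta$ so small that $K\eta\le1$ and $C_0K\eta\le(\alpha'-q)/2$. Then $|w|\le K\eta$ implies $J\ge\alpha'$ and $|w^+|\le K\eta$. This invariant cone contains the flow direction $w=h(\theta,r)$.

Let $\J_n$ be the product of the first $n$ factors $J$ along an orbit in the cone. Consider two such orbits under the same impulses, with phases lifted to $\R$, and denote their differences by $\Delta$. We have
\[
\|\partial w^+/\partial w\|=\|R_r-w^+\otimes G_r\|/J\le q_1,
\]
so $|\Delta w_{j+1}|\le q_1|\Delta w_j|+C(|\Delta\theta_j|+|\Delta r_j|)$. Since $\log J$ has Lipschitz constant $C\epsilon$, summation gives
\begin{equation}
|\Delta\log\J_n|\le C\epsilon\Big[|\Delta w_0|+\sum_{j<n}\big(|\Delta\theta_j|+|\Delta r_j|\big)\Big].
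\label{dist}
\end{equation}
In particular, all slopes at one base point give the same $\J_n$ up to a bounded factor. The cone spans the tangent space, so
\begin{equation}
\log\|D\Phi_n(x)\|=\log\J_n(x,w)+O(1).
\label{norm}
\end{equation}
For fixed $\eta$, the error is uniform in $n$, $x$, $w$, and the impulses.

\subsection{Phase map of a train}

For any train $g$, the map $f_g$ has degree one and derivative $\J_n>0$, so it is a diffeomorphism. Define
\[
\pi_g=f_g^{-1}\circ\Theta\circ g:V\to\T ,
\]
with $\pi_g=\Theta$ for the empty train. Thus $\pi_g(x)$ is the phase on the cycle from which the train produces the same final phase as from $x$.

\begin{lemma}\label{L1}
For trains of any length, $\pi_g=\Theta+\zeta_g$ with $|\zeta_g|+|F\cdot\nabla\zeta_g|\le C\epsilon\eta$ on $V$.
\end{lemma}

\pf Compare the orbit of $x$, with the flow direction as initial slope, to the orbit of $p(\pi_g(x))$ with slope zero. Choose the lifts so that $\Delta\theta_n=0$ at the end of the train. By Eq.~(\ref{normal}),
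\[
\alpha|\Delta\theta_j|\le|\Delta\theta_{j+1}|+C_0\epsilon|\Delta r_j|,\qquad
|\Delta r_{j+1}|\le q|\Delta r_j|+C_0\eta|\Delta\theta_j| .
\]
We show that $|\Delta\theta_j|\le K\epsilon|\Delta r_j|$ by backward induction from $j=n$. If this holds at $j+1$, then
\[
\alpha'|\Delta\theta_j|\le(\alpha-C_0K\epsilon\eta)|\Delta\theta_j|\le(Kq+C_0)\epsilon|\Delta r_j|\le\alpha'K\epsilon|\Delta r_j| .
\]
It follows that $|\Delta r_{j+1}|\le q_1|\Delta r_j|$, and so $|\Delta r_j|\le\eta q_1^j$. Hence $|\zeta_g(x)|=|\Delta\theta_0|\le K\epsilon\eta$. Finally, $1+F\cdot\nabla\zeta_g$ is the ratio of the two products $\J_n$. By Eq.~(\ref{dist}), its logarithm is at most $C\epsilon\eta$ in modulus. \eop

\section{Stability against small disturbances}

\subsection{Non-uniformity of the phase distribution}

Let $X_0$ have any law on $V$, independent of the impulses, and write $\theta_k=\Theta(X_k)$. We measure the non-uniformity just after the $k$-th impulse by
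\[
z_k(m,e)=\E\,e^{2\pi im\Theta(X_{k-1}+\epsilon e)},\qquad
A_k=\int Q(de)\max_{1\le m\le M}|z_k(m,e)| .
\]

\begin{lemma}\label{L2}
There are $M$ and $\gamma>0$, depending only on $F$ and $Q$, such that $\max(A_k,A_{k+1})\ge\gamma\epsilon$ for all $k\ge1$ when $\eta$ is small.
\end{lemma}

\pf There are an integer $l\ge1$ and $\gamma_0>0$ such that
\begin{equation}
\int Q(de)\left|\int_0^1e^{2\pi ilf_e(\theta)}d\theta\right|\ge\gamma_0\epsilon .
\label{harm}
\end{equation}
In case (I), this follows from continuity in $e$, because an increasing diffeomorphism that preserves the uniform distribution is a rotation. In case (II), the inner integral is $2\pi il\epsilon\int_0^1e^{2\pi il\theta}Z(\theta)\cdot e\,d\theta+O(\epsilon^2)$, which gives the bound for small $\epsilon$.

Expand $e^{2\pi ilf_e(\theta)}-e^{2\pi il\theta}=\sum_m\psi_m(e)e^{2\pi im\theta}$. This function has $C^2$ norm $O(\epsilon)$, so $|\psi_m(e)|\le C_1\epsilon/m^2$ for $m\ne0$, where $C_1$ depends only on $F$ and $Q$. The coefficient $\psi_0(e)$ is the inner integral in Eq.~(\ref{harm}).

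Let $\mu_m=\E e^{2\pi im\theta_k}$. Since $\theta_k=\Theta(X_{k-1}+\epsilon e_k)+T_k$, independence gives $|\mu_m|\le A_k$ for $1\le|m|\le M$. Since $|G(\theta,r)-G(\theta,0)|\le C_0\epsilon\eta$,
\[
z_{k+1}(l,e)=\mu_l+\sum_m\psi_m(e)\mu_m+O(\epsilon\eta).
\]
For $M\ge l$ we obtain
\[
A_{k+1}\ge\gamma_0\epsilon-(1+4C_1)A_k-2C_1\epsilon/M-C\epsilon\eta .
\]
Choose $M\ge\max(l,8C_1/\gamma_0)$ and $C\eta\le\gamma_0/4$. The lemma follows with $\gamma=\gamma_0/(4+8C_1)$. \eop

\subsection{Information carried by the phase}

We write $I(\,\cdot\,;\,\cdot\,)$ for mutual information and ${\rm KL}$ for relative entropy. We use the chain rule for $I$ and Pinsker's inequality, $|\int\chi\,d\mu-\int\chi\,d\mu'|^2\le2\,{\rm KL}(\mu\|\mu')$ for $|\chi|\le1$~\cite{Gray}. Put $c=\beta^2\gamma^2$.

\begin{lemma}\label{L3}
Let $\eta$ be small, $x\in V$, and $0<\rho\le1/2$. Let $S$ be uniform on $[0,\rho]$ and independent of the impulses. For the orbit starting at $X_0=\phi_S(x)$ with the flow direction as slope,
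\begin{equation}
\E\log\J_n\le\log(1/\rho)-c\,\epsilon^2v\,(n-1).
\label{finite}
\end{equation}
\end{lemma}

\pf Put $\xi_k=(e_k,T_k)$. By Lemma~\ref{L1}, $\pi_g(\phi_sx)$ has derivative in $(0,2)$ with respect to $s$. For fixed impulses, the map $S\mapsto\theta_n$ is therefore injective, with derivative $\J_n$. So the conditional density of $\theta_n$ is $1/(\rho\J_n)$. Its mean relative entropy with respect to the uniform distribution equals $I(\theta_n;\xi_1,\dots,\xi_n)$ plus the relative entropy of the unconditional law of $\theta_n$. Dropping the latter and applying the chain rule in the order $e_n,T_n,e_{n-1},T_{n-1},\dots$, we find
\begin{equation}
-\E\log(\rho\J_n)\ge I(\theta_n;\xi_1,\dots,\xi_n)\ge\sum_{k=1}^nI_k,\qquad
I_k=I(\theta_n;T_k\mid e_k,\xi_{k+1},\dots,\xi_n).
\label{chain}
\end{equation}

To estimate $I_k$, fix $e_k=e$ and the train $g=g_n\circ\cdots\circ g_{k+1}$. The variables $X_{k-1}$ and $T_k$ remain independent and keep their laws. Knowing $\theta_n$ is now equivalent to knowing $f_g^{-1}(\theta_n)=\pi_g(X_k)$. Choose $1\le m\le M$ that maximizes $|z_k(m,e)|$, call the maximum $z$, and set
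\[
\chi(t)=\E\exp\big[2\pi im\,\pi_g(\phi_t(X_{k-1}+\epsilon e))\big],\qquad t\ge T_0 .
\]
By Lemma~\ref{L1}, the phase in this expression is $\Theta(X_{k-1}+\epsilon e)+t+\zeta(t)$, where $|\zeta|$ and $|d\zeta/dt|$ are at most $C\epsilon\eta$. For $t,t'\ge T_0$ and $s=t'-t$, it follows that
\begin{equation}
|\chi(t)|\ge z-C\epsilon\eta,\qquad
|\chi(t')-e^{2\pi ims}\chi(t)|\le C\epsilon\eta\min(1,|s|).
\label{key}
\end{equation}
If $s$ is not resonant, then $|e^{2\pi ims}-1|\ge4\,{\rm dist}(ms,\mathbb Z)\ge4\beta\min(1,|s|)$. The signal and the error in Eq.~(\ref{key}) thus carry the same factor, and
\[
|\chi(t')-\chi(t)|\ge(4\beta z-C\epsilon\eta)_+\min(1,|s|).
\]
By Pinsker's inequality, the mutual information of $\pi_g(X_k)$ and $T_k$ is at least
\begin{equation}
\tfrac12\E|\chi(T)-\E\chi(T)|^2=\tfrac14\E|\chi(T)-\chi(T')|^2\ge\tfrac v2(4\beta z-C\epsilon\eta)_+^2 .
\label{pinsker}
\end{equation}
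Averaging over $e$ and $g$ and using convexity gives $I_k\ge\frac v2(4\beta A_k-C\epsilon\eta)_+^2$. Take $C\eta\le2\beta\gamma$. Then Lemma~\ref{L2} yields $I_k+I_{k+1}\ge2c\epsilon^2v$. Summing over $1\le k<n$ and using Eq.~(\ref{chain}) proves the lemma. \eop

\subsection{Upper bound of the Lyapunov exponent}

We now prove Eq.~(\ref{main}). The limit $\lambda$ exists by subadditivity. The variables $(\theta,r,w)$ form a Feller chain on the compact set $V\times\{|w|\le K\eta\}$, and $\log J$ is bounded and continuous in them. By Eq.~(\ref{norm}), every stationary average of $\log J$ is at most $\lambda$. Time averages started from maximizers of $\E\log\J_n$ accumulate on a stationary law with average $\lambda$, so some ergodic stationary law has this average too. By the ergodic theorem and Eq.~(\ref{norm}), there is $x\in V$ such that $n^{-1}\log\J_n(x,w)\to\lambda$ almost surely, for every slope in the cone.

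Write $\J_j(s)$ for the product started at $\phi_s(x)$ in the flow direction. Fix $\delta>0$ and put $\rho_n=e^{-(\lambda_++\delta)n}$, where $\lambda_+=\max(\lambda,0)$. Almost surely,
\[
\rho_n\sum_{j=0}^n\J_j(0)\to0 .
\]
Let $j\le n$, and suppose that $\J_i(s)\le2\J_i(0)$ for all $i<j$ and $0\le s\le\rho_n$. The images of the initial segment are tangent to the cone, so the orbits of $\phi_s(x)$ and $x$ satisfy $|\Delta r_i|\le|\Delta\theta_i|\le2\rho_n\J_i(0)$. Also $|\Delta w_0|\le C\rho_n$. For large $n$, Eq.~(\ref{dist}) gives $|\log\J_j(s)-\log\J_j(0)|\le\log2$. By induction this holds for all $j\le n$.

Apply Lemma~\ref{L3} with $\rho=\rho_n$. By bounded convergence, the left side of Eq.~(\ref{finite}) divided by $n$ tends to $\lambda$. Therefore $\lambda\le\lambda_++\delta-c\epsilon^2v$. Letting $\delta\to0$ gives $\min(\lambda,0)\le-c\epsilon^2v$, which is Eq.~(\ref{main}) because $v>0$.

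\subsection{Finite disturbances}

The next lemma is a form of the local contraction principle~\cite{Barrientos}. We include a proof because Sec.~VI requires a non-compact state space.

\begin{lemma}\label{L4}
Let the state space be $\R^d$, or $V$ with the flat metric of $(\theta,r)$. Suppose that $\log\|Dg_k\|\le L_k$ everywhere, where $L_k\ge0$ is a fixed function of $(e_k,T_k)$ with finite variance. Suppose that there are $n$, $a>0$, $\nu\ge0$, and a compact set $\Omega$ with two properties: $\E\log\|D\Phi_n(x)\|<-an$ on $\Omega$, and from any initial state the upper frequency of the $j$ with $X_{jn}\notin\Omega$ is almost surely at most $\nu$. If $a'=a(1-\nu)-\nu\E L_1>0$, then every point is stable at rate $a'$.
\end{lemma}

\pf Set $\Psi_\delta(x)=\max\{-1/\delta,\max_{|y-x|\le\delta}\log\|D\Phi_n(y)\|\}$. Its mean is continuous in $x$ and decreases to $\E\log\|D\Phi_n(x)\|$ as $\delta\downarrow0$. By compactness, we can fix $\delta$ with $\E\Psi_\delta<-an$ on $\Omega$.

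Let $\Psi^{(j)}$ be this quantity for the block of $n$ steps starting at $X_{jn}$. Its conditional mean is at most $-an$ if $X_{jn}\in\Omega$, and at most $n\E L_1$ otherwise. Its second moments are bounded. The strong law for martingale differences gives $\limsup k^{-1}\sum_{j<k}\Psi^{(j)}\le-na'$.

The partial sums thus have a finite random upper bound $b\ge0$. By induction, the image after $k$ blocks of the ball of radius $\delta e^{-b}$ about $X_0$ lies within distance $\delta\exp(-b+\sum_{j<k}\Psi^{(j)})\le\delta$ of $X_{kn}$. The expansion inside the $k$-th block is $e^{o(k)}$ almost surely, which completes the proof. \eop

Taking $\Omega=V$ and $\nu=0$ completes the proof of Theorem~\ref{T1}.

\subsection{The phase model}

For the reduced model $\theta_n=f_{e_n}(\theta_{n-1})+T_n$ of Ref.~\cite{Nakao}, the same proof applies with $r$ absent, and no dead time is needed. In this case $\chi(t)=e^{2\pi imt}z_k(m,e)$, so the left side of Eq.~(\ref{pinsker}) is $\frac12z^2(1-|\E e^{2\pi imT}|^2)$. For Poissonian impulses this gives
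\begin{equation}
\lambda\le-\gamma^2\epsilon^2\frac{\pi^2\tau^2}{1+4\pi^2\tau^2}\qquad\text{for every }\tau>0 ,
\end{equation}
in case (I) and for small $\epsilon$ in case (II). This replaces the perturbative upper bound of Ref.~\cite{Nakao} by a strictly negative one.

\section{Complete synchronization and clustering}

We prove Theorem~\ref{T2} using L\'evy's zero--one law. It implies that an event has probability one if, almost surely, its conditional probability given the first $n$ steps exceeds a positive constant for infinitely many $n$.

\subsection{Finitely many clusters}

By Theorem~\ref{T1}, every point of $V$ has a non-random neighborhood that shrinks exponentially with probability at least $3/4$. Cover $V$ by $k_0$ such neighborhoods. At any time, two out of any $k_0+1$ oscillators lie in the same one. The event that some two of them synchronize therefore always has conditional probability at least $3/4$, and so it is almost sure. This proves part (i).

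\subsection{Accessible phase differences}

Suppose that the support of $P$ contains a half-line. For a pair $(x,y)$, let $\mathcal S$ be the closure of the set of pairs $(g(x),g(y))$ over all trains $g$. It is invariant under trains, and every open set meeting it is reached with positive probability. Define the closed set
\[
\mathcal D=\{\delta\in\T:\ (p(\theta),p(\theta+\delta))\in\mathcal S\text{ for all }\theta\}.
\]
Suppose that a nonempty train takes both members of a pair in $\mathcal S$ into $B$. We may let its last interval tend to infinity with any prescribed fractional part. Hence the resulting phase difference belongs to $\mathcal D$. In particular $\mathcal D$ is nonempty, and
\begin{equation}
\delta\in\mathcal D,\quad g(\Gamma)\subset B\quad\Longrightarrow\quad f_g(\theta+\delta)-f_g(\theta)\in\mathcal D\ \text{ for all }\theta .
\label{access}
\end{equation}

We claim that $\mathcal D$ meets $H$. If $0\notin\mathcal D$, let $\delta_*$ be its least element in $(0,1)$. For $f_g$ of degree one, the lifted function $f_g(\theta+\delta_*)-f_g(\theta)$ is continuous, omits the integers, and has mean $\delta_*$. By Eq.~(\ref{access}), its values lie in $[\delta_*,1)$. It is therefore identically $\delta_*$, and $\delta_*\in H$.

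\subsection{Convergence of the phase difference}

The set $H$ is a closed subgroup of $\T$. It is proper by Eq.~(\ref{harm}), and hence finite and cyclic. For each $\delta\in H$, choose an open neighborhood $U_\delta$ of $p(\delta)$ that shrinks exponentially with probability at least $3/4$. The orbits of $p(0)$ and $p(\delta)$ keep the phase difference $\delta$. So the conclusion of part (ii) holds with probability at least $1/2$ for every pair in the open set $O=\bigcup_{\delta\in H}U_0\times U_\delta$.

Since $\mathcal D$ meets $H$, every pair reaches $O$ with positive probability. This probability is lower semicontinuous in the pair, so it is bounded below on compact sets. L\'evy's law now gives the conclusion almost surely. Thus there are at most $|H|$ clusters, and the ensemble started at the points $p(\delta)$, $\delta\in H$, attains this number. Finally, every element of $H$ is a common period of the functions $f_e(\theta)-\theta$. Theorem~\ref{T2} is proved.

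\section{Effect of short intervals}

We turn to Theorem~\ref{T3}. A burst has probability of order $1/\tau$, and the next interval may amplify a deviation by a factor $e^{O(\tau)}$. To show that this does not affect the exponent, we need bursts that end outside a large compact part of $B$ to be much less likely than $1/\tau$. Below, $\tau\ge1$, and $C$ is independent of $\tau$ and of the parameters $\delta$ and $m$.

\subsection{Frequency of large excursions}

Put $\ell=\ell_0+\max_E|e|$, $\Omega=\{|x|\le4\ell\}$, and $b_k=e^{-\kappa_0T_k}$. By (P1), $|X_k|\le\ell+b_k|X_{k-1}|$. Extending $(b_k)$ to a two-sided independent sequence, we get
\[
|X_k|\le2\ell+\ell\sum_{j\ge2}b_k\cdots b_{k-j+1}+b_k\cdots b_1|X_0| .
\]
Since $\E b_k=1/(1+\kappa_0\tau)$, Markov's inequality gives $\Pr(X_k\notin\Omega)\le C/\tau^2$ for $X_0\in\Omega$ and $k\ge2$. By the ergodic theorem applied to the sum, the frequency condition of Lemma~\ref{L4} holds for every $n$ with $\nu=C/\tau^2$.

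Let $Y_k=X_{k-1}+e_k$, so that $Y_{k+1}=\phi_{T_k}(Y_k)+e_{k+1}$. Fix a compact neighborhood $\K_0$ of $\Gamma+E$ in $B\cap\{|y|\le5\ell\}$. For every compact $\K\subset B$ there is a time $t_\K$ after which $\phi_t(\K)+E\subset\K_0$. Given $0<\delta\le1/8$, choose a compact $\K$ with $\K_0\subset\K\subset B$ such that
\begin{equation}
(dt\otimes Q)\{(t,e):0\le t\le1,\ \phi_t(y)+e\notin\K\}\le\delta\qquad\text{for }|y|\le5\ell .
\label{dini}
\end{equation}
To see that this is possible, exhaust $B$ by relatively compact open sets. The corresponding measures are upper semicontinuous in $y$ and decrease to zero by (P2). They therefore converge uniformly on the ball.

The flow maps this ball into itself, so Eq.~(\ref{dini}) applies on every unit time interval. Summing with the exponential weights shows that $\Pr(Y_{k+1}\notin\K\mid Y_k=y)$ is at most $2\delta$ for $|y|\le5\ell$. For $y\in\K_0$ only times below $t_{\K_0}$ contribute, and the bound improves to $C\delta/\tau$.

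Let $u_k$ and $u_k'$ be the suprema over $X_0\in\Omega$ of $\Pr(Y_k\notin\K_0)$ and $\Pr(Y_k\notin\K)$. For $k\ge3$,
\[
u_{k+1}\le\frac C\tau+\frac{t_\K}\tau u_k+u_k',\qquad
u_{k+1}'\le\frac{C\delta}\tau+2\delta u_k+\frac C{\tau^2}.
\]
For $\tau\ge\max(4t_\K,1/\delta)$, these inequalities give
\begin{equation}
\limsup_ku_k\le C/\tau,\qquad\limsup_ku_k'\le C\delta/\tau .
\label{occupation}
\end{equation}

\subsection{Lyapunov exponent}

Fix $m$ and put $N_k=\|D(g_{k+m}\circ\cdots\circ g_{k+1})(X_k)\|$. We have $\log\|D\phi_t\|\le Lt$ everywhere by (P1). On $\K$ we have $\log\|D\phi_t\|\le C_\K$ for all $t\ge0$, by Eq.~(\ref{flow}). Since $T_j$ is independent of $Y_j$,
\begin{equation}
\E\log N_k\le\E\min(mC_\K,\log N_k)+L\tau\sum_{j=k+1}^{k+m}u_j' .
\label{block}
\end{equation}
By Eq.~(\ref{occupation}), the last term is at most $Cm\delta$ for large $k$.

For the first term, Eq.~(\ref{flow}) shows that as $t\to\infty$, uniformly for $y\in\K_0$,
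\[
\phi_t(y)-p(\Theta(y)+t)\to0,\qquad D\phi_t(y)-F(p(\Theta(y)+t))\otimes\nabla\Theta(y)\to0 .
\]
When $Y_k\in\K_0$, set $\vartheta_0=\Theta(Y_k)+T_k$ and $\vartheta_i=f_{e_{k+i}}(\vartheta_{i-1})+T_{k+i}$. Multiplying the rank-one limits gives
\[
N_k\le C\prod_{i=1}^{m-1}|f'_{e_{k+i+1}}(\vartheta_i)|+o(1)
\]
uniformly as $\min(T_k,\dots,T_{k+m})\to\infty$.

Let $k\to\infty$ and then $\tau\to\infty$. With probability tending to one, $Y_k\in\K_0$ and the $o(1)$ term is below any fixed $\delta'>0$. The fractional parts of the intervals become uniform in total variation, so the $\vartheta_i$ become independent, uniform, and independent of the directions. The integrand in the first term of Eq.~(\ref{block}) is bounded above. Passing to the limit, and then letting $\delta'\downarrow0$ by monotone convergence, we obtain
\[
\limsup_{\tau\to\infty}\limsup_{k\to\infty}\sup_{X_0\in\Omega}\E\log N_k\le C+(m-1)\Lambda+Cm\delta .
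\]

Fix $a<a_1<-\Lambda$, and choose $m$ and $\delta$ so that the right side is below $-a_1m$. For each large $\tau$, summing over blocks gives an $n$ with $\E\log\|D\Phi_n\|<-a_1n$ on $\Omega$, because the finitely many initial steps cost at most $L\tau$ each. Lemma~\ref{L4} with $L_k=LT_k$ then gives stability at the rate $a_1(1-C/\tau^2)-CL/\tau$. This exceeds $a$ for large $\tau$.

\subsection{Absence of clusters}

Since $2\nu<1$ for large $\tau$, every pair returns to $\Omega\times\Omega$ infinitely often. By the argument of Sec.~V\,C with $O=U_0\times U_0$, it suffices to show that $0\in\mathcal D$ for every pair. Condition (P2) provides a train that takes both points into $B$, so $\mathcal D$ is nonempty. Equation~(\ref{access}) still holds.

If all $f_e$ have degree one and $0\notin\mathcal D$, then Sec.~V\,B shows that $\delta_*$ is a common period of the functions $f_e(\theta)-\theta$. This settles the second alternative of the theorem.

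Suppose instead that $\R^d\setminus B$ is bounded. Since $\Lambda<0$, there is a nonzero $e\in E$. Zero belongs to the support of $P$, so $g(x)=x+je$ is a train for every $j\ge1$. For large $j$, the curve $g(\Gamma)$ lies in a ball contained in $B$. Hence $f_g$ has degree zero, which is Winfree's type 0 resetting~\cite{Winfree}. For any $\delta\in\mathcal D$, the lifted function $f_g(\theta+\delta)-f_g(\theta)$ has mean zero and so vanishes somewhere. By Eq.~(\ref{access}), $0\in\mathcal D$. Theorem~\ref{T3} is proved.

Thus, in the setting of Theorem~\ref{T3} with $\R^d\setminus B$ bounded, bursts eventually merge any clusters that a symmetric phase model would predict.

\section{Examples}

\subsection{Stuart--Landau oscillator}

Consider $\dot W=(1+ic_0)W-(1+ic_2)|W|^2W$ with $c_0\ne c_2$, and impulses $W\mapsto W+\sigma$ with $\sigma$ real. The basin is $\{W\ne0\}$, and the isochrons are the level sets of $\arg W-c_2\log|W|$. At the point $e^{i\vartheta}$ of the cycle,
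\[
f'=\frac{1+\sigma\cos\vartheta+c_2\sigma\sin\vartheta}{1+2\sigma\cos\vartheta+\sigma^2}.
\]
Put $s=|\sigma|\sqrt{1+c_2^2}$. Case (I) holds for $0<s<1$. The function $f'$ then takes each value at most twice, so it has no shorter period and $H=\{0\}$. Theorems~\ref{T1} and \ref{T2} cover this entire range.

For $|\sigma|\ne0,1$, integration gives
\[
\Lambda=\log\frac{1+\sqrt{1-s^2}}2\quad(s\le1),\qquad
\Lambda=\log\frac s{2\max(1,\sigma^2)}\quad(s\ge1).
\]
Suppose that $|c_2|\le\sqrt3$, which includes the value $c_2=-1$ of Ref.~\cite{Nakao}. Then $\Lambda<0$. Condition (P1) holds because $u\cdot DF\,u\le[1-(2-\sqrt{1+c_2^2})|W|^2]\,|u|^2$, and (P2) holds as well. By Theorem~\ref{T3}, for every intensity $|\sigma|\ne0,1$, Poissonian impulses of sufficiently low rate synchronize any two initial states almost surely.

\subsection{Optimality of the bound}

Let $\psi_u$ be the flow on $\T$ of the vector field $Z_0(\theta)=2+\sin2\pi\theta$. For $(W,u,y)\in\mathbb C\times\R^2$, put $\theta=\psi_u(\arg W/2\pi)$ and define
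\[
\dot\theta=1,\qquad\frac{d|W|}{dt}=1-|W|,\qquad\dot u=-u,\qquad\dot y=(u-1)y,
\]
with a smooth cutoff near $W=0$. The impulse $u\mapsto u+\epsilon$ acts on the phase exactly by $\psi_\epsilon$. Case (II) holds. Case (I) holds for $\epsilon=1$, because a rotation preserving $Z_0$ is the identity and the flow $\psi_u$ has period $1/\sqrt3$.

Let $\vartheta_k=\psi_\epsilon(\theta_{k-1})$. Since $\psi_\epsilon'=(Z_0\circ\psi_\epsilon)/Z_0$,
\[
\log\J_n=\sum_{k=1}^n\big[\log Z_0(\vartheta_k)-\log Z_0(\vartheta_k+T_k)\big]+O(1).
\]
For a narrow interval law with integer mean, Taylor's formula gives $\lambda\ge-Cv$. For intervals uniform over one period, $\lambda=\int_0^1\log\psi_\epsilon'\,d\theta\ge-C\epsilon^2$. Thus neither power in Eq.~(\ref{main}) can be lowered.

Finally, a deviation from $y=0$ grows with exponent $\epsilon-\E T$ per impulse, which is positive when $\E T<\epsilon$. Monotonicity of the phase map alone therefore does not ensure stability, and Theorem~\ref{T1} needs some restriction on short intervals.

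\section{Summary}

We proved impulse-induced stability of a hyperbolic limit cycle without reducing it to a phase model. For phase maps that are increasing diffeomorphisms, not all rotations, a single dead time makes the largest exponent near the cycle negative for every interval law with positive jitter. For weak impulses with a non-constant response, any positive dead time suffices. The bound $\lambda\le-c\epsilon^2v$ has the optimal orders. When all long intervals can occur, the clusters are determined by the symmetry group of the responses to trains.

For Poissonian impulses under (P1) and (P2), a negative uniform-phase exponent implies stability at sufficiently low rates, whether or not the phase maps are monotonic. It implies complete synchronization if, for example, the complement of the basin is bounded. We have not proved a converse for $\Lambda>0$, and our result for Poissonian impulses of arbitrary rate concerns the phase model only.

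\begin{thebibliography}{99}

\bibitem{Mainen} Z. F. Mainen and T. J. Sejnowski, Science {\bf 268}, 1503 (1995).

\bibitem{Teramae} J. Teramae and D. Tanaka, Phys. Rev. Lett. {\bf 93}, 204103 (2004).

\bibitem{Goldobin} D. S. Goldobin and A. Pikovsky, Phys. Rev. E {\bf 71}, 045201(R) (2005).

\bibitem{Nakao} H. Nakao, K. Arai, K. Nagai, Y. Tsubo, and Y. Kuramoto, Phys. Rev. E {\bf 72}, 026220 (2005).

\bibitem{Arai} K. Arai and H. Nakao, Phys. Rev. E {\bf 77}, 036218 (2008).

\bibitem{Hata} S. Hata, T. Shimokawa, K. Arai, and H. Nakao, arXiv:1008.3009 (2010).

\bibitem{Malicet} D. Malicet, Commun. Math. Phys. {\bf 356}, 1083 (2017); arXiv:1412.8618.

\bibitem{Antonov} V. A. Antonov, Vestnik Leningrad. Univ. Mat. Mekh. Astronom. {\bf 2}, 67 (1984).

\bibitem{Malicet2} D. Malicet, {\it Lyapunov exponent of random dynamical systems on the circle}, arXiv:2006.15397.

\bibitem{Lin} K. K. Lin and L.-S. Young, Nonlinearity {\bf 21}, 899 (2008).

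\bibitem{Barrientos} P. G. Barrientos and D. Malicet, {\it Mostly contracting random maps}, arXiv:2412.03729.

\bibitem{Entropy} H. Furstenberg, Trans. Amer. Math. Soc. {\bf 108}, 377 (1963); F. Ledrappier, in {\it Lyapunov Exponents}, Lecture Notes in Math. 1186 (Springer, Berlin, 1986); P. H. Baxendale, Probab. Theory Relat. Fields {\bf 81}, 521 (1989); H. Crauel, J. Dynam. Differential Equations {\bf 2}, 245 (1990).

\bibitem{Avila} A. Avila and M. Viana, Invent. Math. {\bf 181}, 115 (2010).

\bibitem{Gorodetski} A. Gorodetski and V. Kleptsyn, {\it Non-stationary version of Furstenberg Theorem on random matrix products}, arXiv:2210.03805.

\bibitem{Newman} J. Newman, {\it Synchronisation in invertible random dynamical systems on the circle}, arXiv:1502.07618.

\bibitem{Isochron} J. Guckenheimer, J. Math. Biol. {\bf 1}, 259 (1975); M. W. Hirsch, C. C. Pugh, and M. Shub, {\it Invariant Manifolds} (Springer, Berlin, 1977).

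\bibitem{Gray} R. M. Gray, {\it Entropy and Information Theory}, 2nd ed. (Springer, New York, 2011).

\bibitem{Winfree} A. T. Winfree, {\it The Geometry of Biological Time}, 2nd ed. (Springer, New York, 2001).

\end{thebibliography}
\end{document}
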